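\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Jl}[1]{{{}_aJ}^{#1}_x}
\newcommand{\Jr}[1]{{{}_xJ}^{#1}_b}
\newcommand{\Dl}[1]{{{}_aD}^{#1}_x}
\newcommand{\Dr}[1]{{{}_xD}^{#1}_b}
\newcommand{\Cl}[1]{{{}_a^CD}^{#1}_x}
\newcommand{\Cr}[1]{{{}_x^CD}^{#1}_b}
\newcommand{\oi}[1]{\left]#1\right[}
\DeclareMathOperator{\fr}{fr}

\begin{document}

\title{A DuBois--Reymond Lemma for Several Fractional Derivatives and the Exact Range
of the Euler--Lagrange Equation with only Caputo Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
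Variational problems with Caputo derivatives lead, through integration by parts,
to equations with Riemann--Liouville derivatives. Lazo and Torres showed that the
latter can be avoided when the Lagrangian contains one left derivative of order
less than one. Many problems, however, contain several derivatives, left and right,
and of higher order. In this work, we determine all finite sets of left and right
orders for which the Euler--Lagrange equation with only Caputo derivatives is a
necessary optimality condition. For a single non-integer order $\alpha$, this
happens exactly when $\alpha\le 3/2$. For one left and one right derivative of
orders $\alpha,\beta<1$, it happens exactly when
$2\max(\alpha,\beta)-\min(\alpha,\beta)<1$. For every excluded set of orders, we
construct a problem whose unique global minimizer does not satisfy the equation.
\end{abstract}

\section{Introduction}

Derivatives of non-integer order are a standard tool for describing systems with
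memory \cite{SKM,Kilbas,Diethelm}. They entered the calculus of variations with
the work of Riewe on nonconservative forces \cite{Riewe,Riewe2}. Euler--Lagrange
equations were later obtained for Lagrangians with left and right derivatives
\cite{Agrawal,Agrawal2,AMT}, with classical and fractional derivatives \cite{OMT},
and with derivatives of higher order \cite{APT}. These equations contain
Riemann--Liouville derivatives even if the Lagrangian does not. For applications
one would rather have Caputo derivatives throughout, since they go together with
ordinary boundary data.

Lazo and Torres \cite{LT} achieved this for the functional
$\int_a^b L(x,y,\Cl{\alpha}y)\,dx$ with $0<\alpha<1$. Their theorem states that,
if $L$ is of class $C^2$, then each extremizer $y\in C^1([a,b])$ satisfies
\begin{equation}
\label{LT}
\frac{\partial L}{\partial y}
+\Cr{\alpha}\frac{\partial L}{\partial(\Cl{\alpha}y)}=0 .
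\end{equation}
The reason is that a fractional DuBois--Reymond lemma forces
$\partial L/\partial(\Cl{\alpha}y)$ to vanish at $x=b$. Ferreira \cite{Ferreira}
noticed that the variation used to prove that lemma need not be differentiable,
and proved a version for functions with a continuous Caputo derivative. Weighted
functionals and more general endpoint conditions were treated by Bourdin and
Ferreira \cite{BF} and by Yusubov, Yusubov and Mahmudov \cite{YYM}. Fundamental
lemmas for Riemann--Liouville derivatives are due to Idczak and Majewski \cite{IM}
and to Bourdin and Idczak \cite{BI}. The closest extension of \eqref{LT} that we
know of is by Barrios and Reyero \cite{BR}, who add the classical derivative $y'$
to the Lagrangian (see Remark~\ref{rem:BR}). To our knowledge, it has not been
determined for which combinations of derivatives an equation like \eqref{LT} holds.

Here we answer this question for any finite number of left and right Caputo
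derivatives of any positive orders. As in \cite{LT}, the Lagrangian is of class
$C^2$, and the extremizer has as many continuous derivatives as the Caputo
operators use. The main result, Theorem~\ref{thm:main}, lists the sets of orders
for which the equation with only Caputo derivatives always holds, and shows that
it can fail for all the others. For instance, the equation is a necessary condition
\begin{itemize}
\item for several left derivatives with orders in $\oi{0,1}$, if and only if
$2\alpha_{\max}-\alpha_{\min}\le 1$;
\item for one left and one right derivative with orders $\alpha,\beta\in\oi{0,1}$,
which is the problem of \cite{Agrawal2,AMT}, if and only if
$2\max(\alpha,\beta)-\min(\alpha,\beta)<1$;
\item for one derivative of non-integer order $\alpha$, if and only if
$\alpha\le 3/2$.
\end{itemize}
It always holds when no order exceeds $1/2$. We do not assume that the partial
derivatives of $L$ along the extremizer are fractionally differentiable, so the
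equation is first obtained in the sense of distributions. We then show that it
holds almost everywhere, with Caputo derivatives given by their classical integral
formula, in two situations: for a single order, with no further assumption, and for
orders less than one, under the strengthened Legendre condition. In particular, the
theorem of \cite{LT} is recovered in its original sense.

Section~\ref{sec:2} collects the facts of fractional calculus that we use. A
DuBois--Reymond lemma for several derivatives is the subject of
Section~\ref{sec:3}. In Section~\ref{sec:4} we state the main theorem and prove its
positive part, and in Section~\ref{sec:5} we construct the counterexamples. The
classical form of the equation is studied in Section~\ref{sec:6}, and
Section~\ref{sec:7} concludes.

\section{The Fractional Calculus}
\label{sec:2}

Throughout, $a<b$ and $t:=b-x$. A test function is an element of
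$C_c^\infty(\oi{a,b})$. For $\gamma>0$, we write $[\gamma]$ for the integer part,
$\fr(\gamma):=\gamma-[\gamma]$, and $\lceil\gamma\rceil$ for the least integer not
smaller than $\gamma$. The letter $C$ denotes constants that may change from line
to line.

\begin{definition}[Riemann--Liouville integrals and derivatives]
Let $\gamma>0$, $m=\lceil\gamma\rceil$ and $f\in L_1([a,b])$. We put
\[
\Jl{\gamma}f(x):=\frac1{\Gamma(\gamma)}\int_a^x (x-s)^{\gamma-1}f(s)\,ds,
\qquad
\Jr{\gamma}f(x):=\frac1{\Gamma(\gamma)}\int_x^b (s-x)^{\gamma-1}f(s)\,ds,
\]
and, as distributions on $\oi{a,b}$,
\[
\Dl{\gamma}f:=\Big(\frac{d}{dx}\Big)^m\Jl{m-\gamma}f,
\qquad
\Dr{\gamma}f:=\Big(-\frac{d}{dx}\Big)^m\Jr{m-\gamma}f .
\]
Operators of order zero are the identity. We say that the left operators are based
at $a$, and the right ones at $b$.
\end{definition}

\begin{definition}[Caputo derivatives --- cf. \cite{Kilbas,Diethelm}]
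\label{def:caputo}
For integer $\gamma$, the Caputo derivatives are the Riemann--Liouville ones. Let
$\gamma\notin\N$, $m=\lceil\gamma\rceil$ and $f\in C([a,b])$. The right Caputo
derivative of $f$ exists if there is a polynomial $T$ of degree less than $m$,
necessarily unique, with $f-T=o(t^{m-1})$ as $x\to b$. In that case,
\[
\Cr{\gamma}f:=\Dr{\gamma}(f-T).
\]
The left derivative $\Cl{\gamma}f$ is defined in the same way at $a$.
\end{definition}

For $0<\gamma<1$ this simply reads $\Cr{\gamma}f=\Dr{\gamma}(f-f(b))$. If
$f\in C^{m-1}([a,b])$ and $f^{(m-1)}$ is absolutely continuous, then both Caputo
derivatives exist and
\begin{equation}
\label{classical}
\Cl{\gamma}f=\Jl{m-\gamma}f^{(m)},\qquad
\Cr{\gamma}f=(-1)^m\,\Jr{m-\gamma}f^{(m)}
\end{equation}
\cite[Section~2.4]{Kilbas}. We then call them \emph{classical}. The formulas
\eqref{classical} are the definition used in \cite{LT}.

\begin{theorem}[Basic rules --- see, e.g., {\cite[Sections~2 and 3]{SKM}}]
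\label{thm:rules}
Let $\gamma>0$ and $f\in L_1([a,b])$. The following statements hold, together with
their mirror images under $x\mapsto a+b-x$.
\begin{enumerate}
\item[(i)] $\Jr{\gamma}\,\Jr{\delta}f=\Jr{\gamma+\delta}f$ for $\delta\ge0$, and
$\Dr{\gamma}\,\Jr{\delta}f=\Dr{\gamma-\delta}f$ for $0\le\delta\le\gamma$.
\item[(ii)] For $\rho>-1$,
\[
\Jr{\gamma}t^\rho=\frac{\Gamma(\rho+1)}{\Gamma(\rho+1+\gamma)}\,t^{\rho+\gamma},
\qquad
\Dr{\gamma}t^\rho=\frac{\Gamma(\rho+1)}{\Gamma(\rho+1-\gamma)}\,t^{\rho-\gamma}.
\]
Moreover, $\Dr{\gamma}f=0$ if and only if $f$ is a linear combination of
$t^{\gamma-j}$, $1\le j\le\lceil\gamma\rceil$.
\item[(iii)] $\int_a^b f\;\Cl{\gamma}\eta\,dx=\langle\Dr{\gamma}f,\eta\rangle$ for
every test function $\eta$.
\item[(iv)] $\Jr{\gamma}$ is bounded on $L_p$, $1\le p\le\infty$. For $\gamma<1$, it
is bounded from $L_\infty$ to the H\"older space $C^{0,\gamma}([a,b])$.
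\end{enumerate}
\end{theorem}

For $f\in C([a,b])$, let $\bar f$ be its extension to $\R$ by $f(a)$ on the left and
by $f(b)$ on the right. The Marchaud derivatives of order $0<\gamma<1$ are
\[
M_\pm^\gamma g(x):=\frac{\gamma}{\Gamma(1-\gamma)}
\int_0^\infty\frac{g(x)-g(x\mp s)}{s^{1+\gamma}}\,ds .
\]

\begin{theorem}[Marchaud form --- see, e.g., {\cite[Sections~5, 7 and 13]{SKM}}]
\label{thm:marchaud}
Let $0<\gamma<1$. If $f\in C^1([a,b])$, then $\Cl{\gamma}f=M_+^\gamma\bar f$ and
$\Cr{\gamma}f=M_-^\gamma\bar f$ on $[a,b]$. If $g\in C^1_c(\R)$, then the Fourier
transform of $M_\pm^\gamma g$ is $(\pm i\xi)^\gamma\hat g(\xi)$.
\end{theorem}

If $\eta$ is a test function, then $M_+^\gamma\eta$ is integrable, has integral zero
and vanishes to the left of $a$. Hence, for every $f\in C([a,b])$,
\begin{equation}
\label{dual}
\langle\Cr{\gamma}f,\eta\rangle=\int_\R\bar f\,M_+^\gamma\eta\,dx,
\qquad
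\langle\Cl{\gamma}f,\eta\rangle=\int_\R\bar f\,M_-^\gamma\eta\,dx,
\end{equation}
the second formula being the mirror image of the first. By Fubini's theorem,
$\Cl{\gamma}f=M_+^\gamma\bar f$ whenever
$\int_0^\infty|\bar f(x)-\bar f(x-s)|s^{-1-\gamma}ds$ is locally bounded in
$\oi{a,b}$.

\section{The Fractional DuBois--Reymond Lemma for Several Derivatives}
\label{sec:3}

Let $A$ and $B$ be finite sets of positive numbers, not both empty. Their elements
are called the \emph{orders}. Put
\[
\mu:=\max(A\cup B),\qquad N:=\lceil\mu\rceil,\qquad \sigma:=N-\mu .
\]
We study, on $C^N([a,b];\R^n)$, the functional
\begin{equation}
\label{J}
\mathcal J[y]=\int_a^b L(x,z(x))\,dx,\qquad
z=\big(y,(v_\alpha)_{\alpha\in A},(w_\beta)_{\beta\in B}\big),\quad
v_\alpha=\Cl{\alpha}y,\quad w_\beta=\Cr{\beta}y .
\end{equation}
The symbols $v_\alpha$ and $w_\beta$ also denote the corresponding arguments of $L$.
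Left and right derivatives of integer order agree up to sign, and the reflection
$x\mapsto a+b-x$ exchanges left and right. We may therefore assume that
\[
\mu\in A\qquad\text{and}\qquad B\cap\N=\emptyset .
\]
Our standing hypothesis is that $L$ is continuous and that $\partial L/\partial z$
exists and is locally Lipschitz in $(x,z)$, for $x\in[a,b]$. This is true if $L$ is
of class $C^2$. The \emph{momenta} of $y$ are the continuous functions
\[
p_0=\frac{\partial L}{\partial y}(x,z(x)),\qquad
p_\alpha=\frac{\partial L}{\partial v_\alpha}(x,z(x)),\qquad
q_\beta=\frac{\partial L}{\partial w_\beta}(x,z(x)).
\]
Each momentum $P$ satisfies
\begin{equation}
\label{lip}
|P(x)-P(x')|\le C\big(|x-x'|+|z(x)-z(x')|\big).
\end{equation}

We call $y$ \emph{stationary} if the first variation of $\mathcal J$ at $y$ vanishes
on all test functions. Every local extremizer is stationary, whichever of the
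endpoint values of $y,\dots,y^{(N-1)}$ are prescribed. By
Theorem~\ref{thm:rules}(iii), stationarity is the usual Euler--Lagrange equation
\begin{equation}
\label{RL}
p_0+\sum_{\alpha\in A}\Dr{\alpha}p_\alpha+\sum_{\beta\in B}\Dl{\beta}q_\beta=0 .
\end{equation}
Two lemmas will allow us to remove the Riemann--Liouville derivatives from it. The
first one is needed for the borderline orders.

\begin{lemma}
\label{lem:little}
Let $g\in C([a,b])$, $0<\gamma<1$ and $f=\Jl{\gamma}g$. Then
$f(x)-f(b)=o(t^\gamma)$ as $x\to b$.
\end{lemma}

\begin{proof}
Choose $g_1\in C^1([a,b])$ with $\|g-g_1\|_\infty\le\varepsilon$. The function
\[
\Jl{\gamma}g_1=\frac{g_1(a)(x-a)^\gamma}{\Gamma(1+\gamma)}+\Jl{1+\gamma}g_1'
\]
is $C^1$ near $b$. Theorem~\ref{thm:rules}(iv), applied to $g-g_1$, gives
$\limsup_{x\to b}t^{-\gamma}|f(x)-f(b)|\le C\varepsilon$, with $C$ independent of
$\varepsilon$.
\end{proof}

\begin{lemma}[The DuBois--Reymond lemma for several left and right derivatives]
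\label{lem:DBR}
Let $p_0$, $p_\alpha$, $q_\beta$ be continuous functions on $[a,b]$ that satisfy
\eqref{RL}, and let $0<\lambda\le\mu$. Suppose that
\begin{equation}
\label{flat}
P(x)-P(b)=o(t^{\mu-\lambda})\quad\text{as }x\to b
\end{equation}
for each $P$ among the $p_\alpha$ and $q_\beta$. Then $p_\alpha(b)=0$ for every
non-integer $\alpha\in A$ with $\alpha\ge\lambda$. Likewise, if \eqref{flat} holds
at $a$, with $x-a$ in place of $t$, then $q_\beta(a)=0$ for every $\beta\in B$ with
$\beta\ge\lambda$.
\end{lemma}

\begin{proof}
We argue componentwise. Fix a nonzero $\varphi\in C_c^\infty(\oi{1,2})$ with
$\varphi\ge0$, and put $\eta_h(x)=\varphi(t/h)$ for $0<2h<b-a$. By \eqref{RL},
\begin{equation}
\label{tested}
\int_a^b\Big(p_0\,\eta_h+\sum_{\alpha\in A}p_\alpha\,\Cl{\alpha}\eta_h
+\sum_{\beta\in B}q_\beta\,\Cr{\beta}\eta_h\Big)dx=0 .
\end{equation}
A Caputo derivative of $\eta_h$ of order $\gamma\le\mu$ has the form
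$h^{-\gamma}\psi(t/h)$, where $\psi$ is continuous on $[0,\infty[$ and independent
of $h$. For $s>2$, the value $\psi(s)$ is zero if the derivative is a left one, and
is $\Gamma(-\gamma)^{-1}\int(s-r)^{-1-\gamma}\varphi(r)\,dr$ if it is a right one.
All these derivatives are therefore bounded by
\[
Ch(h+t)^{-1-\gamma}\le Ch(h+t)^{-1-\mu}.
\]
Write $P=P(b)+\varepsilon(t)t^{\mu-\lambda}$, where $\varepsilon$ is bounded and
tends to zero with $t$. The contribution of the second summand to \eqref{tested} is
at most
\[
Ch^{1-\lambda}\int_0^{(b-a)/h}|\varepsilon(hs)|\,
\frac{s^{\mu-\lambda}}{(1+s)^{1+\mu}}\,ds=o(h^{1-\lambda}),
\]
by dominated convergence, because $\lambda>0$. For the constants $P(b)$ we use
Theorem~\ref{thm:rules}(ii) and (iii):
\[
\int_a^b\Cl{\alpha}\eta_h\,dx=k_\alpha h^{1-\alpha},\qquad
k_\alpha=\int_1^2\frac{s^{-\alpha}\varphi(s)}{\Gamma(1-\alpha)}\,ds,
\]
while
\[
\int_a^b\Cr{\beta}\eta_h\,dx
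=\int_a^b\frac{(x-a)^{-\beta}}{\Gamma(1-\beta)}\,\eta_h\,dx=O(h).
\]
The term with $p_0$ is also $O(h)$. Dividing \eqref{tested} by $h$, we obtain
\[
\sum_{\alpha\in A}k_\alpha\,p_\alpha(b)\,h^{-\alpha}=o(h^{-\lambda})
\quad\text{as }h\to0 .
\]
Hence $k_\alpha p_\alpha(b)=0$ for all $\alpha\ge\lambda$, and $k_\alpha\ne0$ if
$\alpha\notin\N$. The proof at $a$ is the same.
\end{proof}

\begin{remark}
For $\lambda=\mu$, condition \eqref{flat} is just continuity. With one derivative of
order less than one, the conclusion $p_\mu(b)=0$ is the key observation of
{\rm\cite{LT}}. The lemma shows how much further regularity is enough to reach the
momenta of lower order. That smoothness up to an endpoint imposes hidden conditions
on solutions of fractional equations was also stressed by Stynes {\rm\cite{Stynes}}.
\end{remark}

\section{Fractional Euler--Lagrange Equations}
\label{sec:4}

When all derivatives are left ones, the integral equation of \cite{LT} extends
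directly.

\begin{theorem}[The Euler--Lagrange equation in integral form]
\label{thm:integral}
Let $B=\emptyset$. A function $y\in C^N([a,b];\R^n)$ is stationary if and only if
there are constants $K_j\in\R^n$ such that
\[
\Jr{\mu}p_0+\sum_{\alpha\in A}\Jr{\mu-\alpha}p_\alpha=\sum_{j=1}^N K_j\,t^{\mu-j}
\quad\text{on }[a,b[ .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rules}(i), applying $\Dr{\mu}$ to the left-hand side gives the
left-hand side of \eqref{RL}. The kernel of $\Dr{\mu}$ is described in
Theorem~\ref{thm:rules}(ii).
\end{proof}

We now turn to the equation
\begin{equation}
\label{EL}
p_0+\sum_{\alpha\in A}\Cr{\alpha}p_\alpha+\sum_{\beta\in B}\Cl{\beta}q_\beta=0 .
\end{equation}
We say that $y$ \emph{satisfies} \eqref{EL} if the Caputo derivatives in it exist,
in the sense of Definition~\ref{def:caputo}, and the equality holds.

\begin{definition}[Compatible orders]
\label{def:compatible}
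Let $A':=A\setminus\{\mu,\mu-1\}$. The pair $(A,B)$ is compatible if one of the
following holds:
\begin{enumerate}
\item[(I)] all orders are integers;
\item[(II)] $\mu<1$ and all orders are greater than $2\mu-1$, except that $2\mu-1$
may belong to $A$ when $\mu\notin B$;
\item[(III)] $1<\mu\le 3/2$, $B=\emptyset$ and $A'\subset[2\mu-2,1]$;
\item[(IV)] $1<\mu<4/3$, $A'=\emptyset$ and
$\emptyset\ne B\subset\oi{2\mu-2,\mu/2}$.
\end{enumerate}
\end{definition}

\begin{theorem}[The exact range of the equation with only Caputo derivatives]
\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $(A,B)$ is compatible, then, for every Lagrangian satisfying the
standing hypothesis, every stationary function $y\in C^N([a,b];\R^n)$ of \eqref{J}
satisfies \eqref{EL}. In particular, so does every local extremizer.
\item[(ii)] If $(A,B)$ is not compatible, then there are a Lagrangian of class $C^2$
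and boundary values for $y,\dots,y^{(N-1)}$ at $a$ and $b$ such that \eqref{J} has a
unique global minimizer in $C^N([a,b];\R^n)$ with these values, and this minimizer
does not satisfy \eqref{EL}.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:5}.

\begin{proof}[Proof of part (i)]
In case (I), equations \eqref{RL} and \eqref{EL} are the same.

\smallskip
\emph{Case (II).} Here $\sigma=1-\mu$, $v_\alpha=\Jl{1-\alpha}y'$ and
$w_\beta=-\Jr{1-\beta}y'$. By Theorem~\ref{thm:rules}(iv) and \eqref{lip}, all
momenta belong to $C^{0,\sigma}([a,b])$. Thus \eqref{flat} holds at both endpoints
whenever $\lambda>2\mu-1$. If $\mu\notin B$, then
$w_\beta=O(t^{1-\beta})=o(t^\sigma)$ for all $\beta\in B$, and
Lemma~\ref{lem:little} gives $z(x)-z(b)=o(t^\sigma)$. In that case \eqref{flat}
holds at $b$ for $\lambda=2\mu-1$ as well. We can therefore apply
Lemma~\ref{lem:DBR} at $b$ with $\lambda=\min A$ and, if $B\neq\emptyset$, at $a$
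with $\lambda=\min B$. All $p_\alpha(b)$ and $q_\beta(a)$ vanish, so \eqref{RL} is
\eqref{EL}.

\smallskip
\emph{A reduction for cases (III) and (IV).} Now $y\in C^2$ and $\sigma=2-\mu$. For
$0<\gamma<1$,
\begin{equation}
\label{lower}
\Cl{\gamma}y=\frac{y'(a)(x-a)^{1-\gamma}}{\Gamma(2-\gamma)}+\Jl{2-\gamma}y'',
\qquad
\Cr{\gamma}y=-\frac{y'(b)\,t^{1-\gamma}}{\Gamma(2-\gamma)}+\Jr{2-\gamma}y'',
\end{equation}
and the two integrals belong to $C^1([a,b])$, as do $y$ and $y'$. Set $p_{\mu-1}=0$
if $\mu-1\notin A$, and put
\[
\tilde p:=p_\mu+\Jr{1}p_{\mu-1},\qquad\text{so that}\qquad
\Dr{\mu}\tilde p=\Dr{\mu}p_\mu+\Dr{\mu-1}p_{\mu-1}.
\]
It suffices to prove that
\begin{equation}
\label{goal}
\tilde p=o(t),\qquad p_\alpha(b)=0\ \ (\alpha\in A'\setminus\{1\}),\qquad
q_\beta(a)=0\ \ (\beta\in B).
\end{equation}
Indeed, the first relation gives $p_\mu=-p_{\mu-1}(b)\,t+o(t)$, so that
$\Cr{\mu}p_\mu$ exists. Since $\Dr{\mu}t=\Dr{\mu-1}1$, the two polynomial
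corrections cancel, and
\[
\Cr{\mu}p_\mu+\Cr{\mu-1}p_{\mu-1}=\Dr{\mu}p_\mu+\Dr{\mu-1}p_{\mu-1}.
\]
The other relations in \eqref{goal} identify the remaining terms of \eqref{RL} and
\eqref{EL}.

\smallskip
\emph{Case (III).} By Lemma~\ref{lem:little}, \eqref{lower} and \eqref{lip}, every
momentum satisfies $P-P(b)=o(t^\sigma)$. Lemma~\ref{lem:DBR} with $\lambda=2\mu-2$
gives $p_\alpha(b)=0$ for $\alpha\in A'\setminus\{1\}$ and for $\alpha=\mu$. In
particular, $\tilde p=o(t^\sigma)$. Theorem~\ref{thm:integral} now reads
\begin{equation}
\label{intIII}
\tilde p+\Jr{\mu}p_0+\sum_{\alpha\in A'}\Jr{\mu-\alpha}\big(p_\alpha-p_\alpha(b)\big)
=K_1t^{\mu-1}+K_2t^{\mu-2},
\end{equation}
where, if $1\in A'$, the integral of the constant $p_1(b)$ has been absorbed into
$K_1t^{\mu-1}$. The first integral in \eqref{intIII} is $O(t^\mu)$ and the others
are $o(t^{2-\alpha})$, so all of them are $o(t)$. The left-hand side is therefore
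$o(t^\sigma)$. Since $\mu\le3/2$ means that $\mu-1\le\sigma$, we get $K_1=K_2=0$.
Then \eqref{intIII} gives $\tilde p=o(t)$.

\smallskip
\emph{Case (IV).} Since $A\subset\{\mu,\mu-1\}$, Theorem~\ref{thm:rules}(iv) and
\eqref{lower} show that all $v_\alpha$ belong to $C^{0,\sigma}([a,b])$, and that all
$w_\beta$ are $C^1$ near $a$. As $\mu-\min B<\sigma$, Lemma~\ref{lem:DBR} gives
$q_\beta(a)=0$ for every $\beta\in B$.

Let $\nu=\max B$. The inequalities in (IV) imply
\[
\mu-1<1-\nu<\sigma,\qquad \max(\nu,1-\nu)<\mu-\nu<\sigma .
\]
Fix $\theta$ with $\max(\nu,1-\nu)<\theta<\mu-\nu$. For $\beta\le\nu$ and
$0<t<t+s\le b-a$,
\[
(t+s)^{1-\beta}-t^{1-\beta}\le s\,(t+s)^{-\beta}
\le Cs^\theta(t+s)^{1-\theta-\nu}\le Cs^\theta\,t^{1-\theta-\nu}.
\]
Together with \eqref{lower}, \eqref{lip} and $\theta<\sigma$, this yields
\[
|\bar q_\beta(x)-\bar q_\beta(x-s)|\le C\min(s^\theta,1)\,t^{1-\theta-\nu}
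\qquad(a<x<b,\ s>0).
\]
Because $\theta>\beta$, the Marchaud integral converges absolutely, and
$\Dl{\beta}q_\beta=\Cl{\beta}q_\beta$ is a function bounded by $Ct^{1-\theta-\nu}$.
By \eqref{RL}, the same bound holds for $F:=\Dr{\mu}\tilde p$. Since
$1-\theta-\nu>1-\mu>-1$, the function $F$ is integrable and $\Jr{\mu}F=o(t)$. By
Theorem~\ref{thm:rules},
\[
\tilde p=\Jr{\mu}F+K_1t^{\mu-1}+K_2t^{\mu-2}.
\]
On the other hand, $\tilde p-\tilde p(b)=O(t^{1-\nu})=o(t^{\mu-1})$ by \eqref{lower}
and \eqref{lip}. Hence $K_2=0$, $\tilde p(b)=0$ and $K_1=0$, in this order. This
proves \eqref{goal}.
\end{proof}

\begin{remark}
If $A\cup B=\{\mu\}$ with $\mu<1$, then Lemma~\ref{lem:DBR} is used only with
$\lambda=\mu$. Thus, for a left and a right derivative of the same order $\mu<1$,
equation \eqref{EL} holds for all Lagrangians of class $C^1$.
\end{remark}

\begin{remark}
\label{rem:BR}
The pair $A=\{\alpha,1\}$, $B=\emptyset$, with $0<\alpha<1$, which is the setting of
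{\rm\cite{BR}}, is not compatible. For it, \eqref{EL} requires more than $L\in C^2$
and $y\in C^1$. It is enough that $y\in C^2$: the momenta are then Lipschitz near
$b$ by \eqref{lower}, and Lemma~\ref{lem:DBR} applies with $\lambda=\alpha$.
\end{remark}

\section{Counterexamples for All Other Orders}
\label{sec:5}

To prove Theorem~\ref{thm:main}(ii), we first choose functions that satisfy
\eqref{RL} but not \eqref{EL}, and then build a problem whose minimizer has them as
its momenta. We may take $n=1$. For $n>1$, one adds to $L$ the squares of the left
derivatives of order $\mu$ of the other components, and gives those components zero
boundary values. In this section, smooth means of class $C^\infty([a,b])$.

Fix an endpoint $c\in\{a,b\}$ and put $\tau=|x-c|$. Let $\chi$ be smooth, equal to
$1$ near $c$ and to $0$ near the other endpoint. Define
\[
e_\rho:=\chi\,\tau^\rho\quad(\rho>0,\ \rho\notin\N),\qquad
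e_1:=\chi\,\tau\log\tau .
\]

\begin{lemma}
\label{lem:power}
Let $0<\lambda<1$, $\rho>0$, and let $D$ be a left or right Riemann--Liouville
derivative of order $\gamma=\rho+\lambda$. Suppose that $\rho\notin\N$, or that
$\rho=1$ and $D$ is not based at $c$. Then $De_\rho-k\tau^{-\lambda}$ is smooth for
some constant $k\ne0$.
\end{lemma}

\begin{proof}
By reflection, let $c=b$. Suppose first that $D=\Dr{\gamma}$. The function
$(1-\chi)t^\rho$ is smooth and vanishes near $b$, so its right derivative is smooth.
The claim follows from Theorem~\ref{thm:rules}(ii). This also covers integer
$\gamma$.

Now let $D=\Dl{\gamma}$, $\gamma\notin\N$ and $m=\lceil\gamma\rceil$. Extend $e_\rho$
by zero to the left of $a$. For $x<b$,
\[
De_\rho(x)=\frac1{\Gamma(m-\gamma)}\int_0^\infty s^{m-\gamma-1}e_\rho^{(m)}(x-s)\,ds .
\]
We have $e_\rho^{(m)}(x)=k_0t^{\rho-m}+R(x)$ with $k_0\ne0$, also when $\rho=1$, in
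which case $m=2$. Here $R\in C^\infty(]-\infty,b])$, and $R$ and all its derivatives
are $O(t^{\rho-m})$ as $x\to-\infty$. The integral containing $R$ can be
differentiated any number of times, the integrands being $O(s^{-1-\lambda})$ at
infinity, and so it is smooth. The other one is a beta integral, equal to
$k_0\Gamma(\lambda)\,t^{-\lambda}/\Gamma(m-\rho)$.
\end{proof}

\begin{lemma}[Minimizers with prescribed momenta]
\label{lem:realize}
Let $u$ be an argument of the Lagrangian and let $\rho>0$ be non-integer or equal to
$1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $u=v_\mu$, $c=b$ and $\rho>\sigma$;
\item[(b)] $u=v_\mu$, $c=a$ and $\rho\ge\sigma$;
\item[(c)] $1<\mu<2$, some argument $\zeta$ is a derivative of order $\delta<1$ based
at $c$, $u$ is one of $v_\mu$, $v_1$, $\zeta$, and $1-\delta\le\rho<1$.
\end{enumerate}
Let $p_0$, $p_\alpha$, $q_\beta$ satisfy \eqref{RL}, the function corresponding to
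$u$ being $e_\rho$ and all the others being smooth. Then they are the momenta, for
some $L\in C^2$, of a function $y\in C^N([a,b])$ that is the unique global minimizer
of \eqref{J} for its boundary values of orders $0,\dots,N-1$.
\end{lemma}

\begin{proof}
Let $\eta\in C^N([a,b])$ vanish at $a$ and $b$ together with its first $N-1$
derivatives. Then $\eta$ is a limit of test functions in $W^{N,1}$, and Caputo
derivatives of order at most $N$ are continuous from $W^{N,1}$ to $L_1$. Thus, if $y$
has the given momenta, which are bounded, the first variation at $y$ vanishes in the
direction $\eta$. Note also that $\eta=\Jl{\mu}\,\Cl{\mu}\eta$, so that
$\Cl{\mu}\eta\ne0$ if $\eta\neq0$.

In cases (a) and (b), $e_\rho$ is absolutely continuous and $e_\rho(a)=0$. Put
\[
y=\Jl{\mu}e_\rho=\Jl{N}g,\qquad g=\Jl{1-\sigma}e_\rho' .
\]
We claim that $g$ is continuous. This is clear if $\sigma=0$. If $\rho>\sigma>0$,
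then $e_\rho'\in L_r$ for some $r>1/(1-\sigma)$, and $g$ is a convolution of
functions in dual Lebesgue spaces. If $\rho=\sigma$ and $c=a$, then
$e_\rho'-\sigma(x-a)^{\sigma-1}$ is smooth and $\Jl{1-\sigma}(x-a)^{\sigma-1}$ is
constant. Hence $y\in C^N$ and $\Cl{\mu}y=\Jl{\sigma}g=e_\rho$. Let
\[
L=\tfrac12v_\mu^2+p_0(x)\,y+\sum_{\alpha\in A\setminus\{\mu\}}p_\alpha(x)\,v_\alpha
+\sum_{\beta\in B}q_\beta(x)\,w_\beta .
\]
Then $y$ has the required momenta, and
$\mathcal J[y+\eta]-\mathcal J[y]=\frac12\|\Cl{\mu}\eta\|_2^2$.

In case (c), take $y=\tau$. Along $y$ we have $v_\mu=0$, $v_1=\pm1$ and
$\zeta=\tau^{1-\delta}/\Gamma(2-\delta)$. Since $\rho/(1-\delta)\ge1$, there is
$\Pi\in C^2(\R)$, with $\Pi''$ bounded, such that $\Pi'(\zeta(x))=\tau^\rho$ on
$[a,b]$. If $u=\zeta$, put $G=\Pi(\zeta)$. Otherwise, $u$ has a constant value $u_0$
along $y$, and we put
\[
G=\Pi(\zeta+u-u_0)-\Pi(\zeta).
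\]
Along $y$, in both cases, $\partial G/\partial u=\tau^\rho$ and the other partial
derivatives of $G$ vanish. As $e_\rho-\tau^\rho$ is smooth, there is a smooth vector
function $\ell$ such that
\[
L=\Lambda v_\mu^2+G+\ell(x)\cdot z
\]
gives the required momenta for every constant $\Lambda$. Since
$\eta'=\Jl{\mu-1}\,\Cl{\mu}\eta$, the $L_2$ norms of $\eta'$ and of the Caputo
derivatives of $\eta$ of order $\delta$ are at most $C\|\Cl{\mu}\eta\|_2$. The
Hessian of $G$ is bounded, so
\[
\mathcal J[y+\eta]-\mathcal J[y]\ge(\Lambda-C)\,\|\Cl{\mu}\eta\|_2^2,
\]
with $C$ independent of $\Lambda$ and $\eta$. It remains to take $\Lambda>C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{The construction.} Let $u^*$ be an argument of non-integer order $\gamma^*$,
and let $u$ be another argument, of order $\gamma$. Take $c=b$ if $u^*$ is a left
derivative, and $c=a$ if it is a right one. Put
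\[
\lambda=\fr(\gamma^*),\qquad \rho=\gamma-\lambda .
\]
Suppose that $(u,c,\rho)$ is covered by Lemma~\ref{lem:realize}, with $\rho=1$
allowed only in case (b). Give $u$ the momentum $e_\rho$. By Lemma~\ref{lem:power},
its term in \eqref{RL} is $k\tau^{-\lambda}+f$, with $k\ne0$ and $f$ smooth. Give
$u^*$ the momentum $k^*\tau^{[\gamma^*]}$, where $k^*$ is chosen, by
Theorem~\ref{thm:rules}(ii), so that its term in \eqref{RL} is $-k\tau^{-\lambda}$.
Let $p_0=-f$, and let all other momenta be zero. Then \eqref{RL} holds, and
Lemma~\ref{lem:realize} provides a minimizer with these momenta.

This minimizer does not satisfy \eqref{EL}. Indeed, the Caputo derivative of order
$\gamma^*$ of the polynomial $k^*\tau^{[\gamma^*]}$ is zero. The Caputo derivative of
$e_\rho$ that occurs in \eqref{EL} either does not exist or equals the
Riemann--Liouville one, because the polynomial $T$ of Definition~\ref{def:caputo} can
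only be zero. So the left-hand side of \eqref{EL}, if it exists, is
$k\tau^{-\lambda}\ne0$.

Put $\kappa=2\mu-N$. With $u=v_\mu$, we have $\rho-\sigma=\kappa-\lambda$. Cases (a)
and (b) thus give a counterexample in each of the following situations:
\begin{enumerate}
\item[(O1)] some $\alpha\in A$ has $\fr(\alpha)<\kappa$, and neither $\alpha$ nor
$\mu-\alpha$ is an integer;
\item[(O2)] some $\beta\in B$ has $\fr(\beta)\le\kappa$, and $\mu\in\N$ or $\mu<2$.
\end{enumerate}
In (O2), the condition on $\mu$ ensures that $\rho=\mu-\fr(\beta)$ is non-integer or
equal to $1$. We now go through all pairs that are not compatible.

\smallskip
\emph{The case $\mu\in\N$.} Here $\kappa=\mu\ge1$. Since (I) fails, there is a
non-integer order, and it gives (O1) or (O2).

\smallskip
\emph{The case $\mu<1$.} Here $\kappa=2\mu-1$. Since (II) fails, either (O1) or (O2)
holds, or else $\kappa\in A$ and $\mu\in B$. In the last situation, the reflected
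pair $(B,A)$ satisfies (O2).

\smallskip
\emph{The case $\mu>3/2$, $\mu\notin\N$.} Here $\mu-1>\sigma$. Take $c=b$ and
$p_\mu=e_{\mu-1}$. Since $\Dr{\mu}t^{\mu-1}=0$, the function $p_0=-\Dr{\mu}p_\mu$ is
smooth. Let the other momenta be zero, and apply Lemma~\ref{lem:realize}(a). The
exponent $\mu-1$ is non-integer and less than $N-1$, so $\Cr{\mu}p_\mu$ does not
exist.

\smallskip
\emph{The case $1<\mu\le3/2$.} Here $\kappa=2\mu-2$, and every order in $]1,\mu]$ has
fractional part less than $\kappa$. If neither (O1) nor (O2) holds, then
\[
A'\subset[2\mu-2,1],\qquad B\subset\oi{2\mu-2,1} .
\]
Since (III) fails, $B\ne\emptyset$. Let $\beta=\max B$. If $\beta<\mu/2$, then
$2\mu-2<\mu/2$, that is, $\mu<4/3$, and so $A'\ne\emptyset$ because (IV) fails. At
least one row of the following table therefore applies.
\[
\begin{array}{l|ccccc}
\text{situation} & u^* & u & \zeta & c & \rho\\ \hline
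\beta\ge\mu/2 & v_\mu & w_\beta & w_\beta & b & \beta+1-\mu\\
1\in A' & v_\mu & v_1 & w_\beta & b & 2-\mu\\
\alpha\in A',\ \alpha\le\beta & v_\alpha & v_\mu & w_\beta & b & \mu-\alpha\\
\alpha\in A',\ \beta<\alpha<1 & w_\beta & v_\mu & v_\alpha & a & \mu-\beta
\end{array}
\]
All elements of $A'\cup B$ exceed $\mu-1$. Hence, in each row, the order $\delta$ of
$\zeta$ satisfies $1-\delta\le\rho<1$, and the construction applies through
Lemma~\ref{lem:realize}(c).
\end{proof}

\begin{remark}
Except in the four rows of the table, the Lagrangians above are convex and quadratic
in $z$, with smooth coefficients. The three thresholds listed in the Introduction
are therefore not improved by assuming more smoothness or convexity of $L$.
\end{remark}

\section{The Equation with Classical Caputo Derivatives}
\label{sec:6}

To read \eqref{EL} through the formulas \eqref{classical}, one needs absolute
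continuity. This requires an argument even in the setting of \cite{LT}, since
$\Cl{\alpha}y$ need not be absolutely continuous for $y\in C^1$ (see
Remark~\ref{rem:null}).

\begin{theorem}[The classical equation for one derivative]
\label{thm:one}
Let $A=\{\mu\}$ and $B=\emptyset$, with $0<\mu\le3/2$ and $\mu\ne1$. If
$y\in C^N([a,b];\R^n)$ is stationary, then $p_\mu\in C^{N-1}$ and $p_\mu^{(N-1)}$ is
absolutely continuous. Hence $p_0+\Cr{\mu}p_\mu=0$ almost everywhere, with a
classical Caputo derivative.
\end{theorem}

\begin{proof}
The constants in Theorem~\ref{thm:integral} vanish: for $\mu<1$ because the momenta
are bounded, and for $\mu>1$ by the proof of case (III). Thus
$p_\mu=-\Jr{N-1}\,\Jr{1-\sigma}p_0$, and we must show that $\Jr{1-\sigma}p_0$ is
absolutely continuous. For an interval $I$, write
\[
|f|_I^2=\int_I\int_I\frac{|f(x)-f(x')|^2}{|x-x'|^{1+2\sigma}}\,dx\,dx' .
\]
For $0<\gamma<1$, let $k_\gamma(x)=x_+^{\gamma-1}/\Gamma(\gamma)$. The function
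$k_\gamma(\cdot+h)-k_\gamma$ is integrable, and its Fourier transform has modulus
$|e^{ih\xi}-1|\,|\xi|^{-\gamma}$.

The function $v_\mu$ is the restriction to $[a,b]$ of $k_\sigma*g$, where $g$ is
$y^{(N)}$ extended by zero. Since
$\int_\R|e^{ih\xi}-1|^2|h|^{-1-2\sigma}dh=C|\xi|^{2\sigma}$, Plancherel's theorem
gives $|k_\sigma*g|_\R=C\|g\|_2$. By \eqref{lip}, $|p_0|_{[a,b]}<\infty$. Even
reflection at the endpoints, followed by a smooth cut-off, extends $p_0$ to a
continuous function $F$ with compact support and $|F|_\R<\infty$. By Plancherel's
theorem again, $|\xi|^\sigma\hat F\in L_2$. The continuous function
\[
G(x)=\int_x^\infty k_{1-\sigma}(s-x)F(s)\,ds
\]
then satisfies $\|G(\cdot+h)-G\|_2\le C|h|\,\||\xi|^\sigma\hat F\|_2$, so it is
locally absolutely continuous. Finally, the difference
\[
G(x)-\Jr{1-\sigma}p_0(x)=\int_b^\infty k_{1-\sigma}(s-x)F(s)\,ds
\]
is continuous on $[a,b]$ and $C^1$ on $[a,b[$, with derivative $O(t^{-\sigma})$. It is
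therefore absolutely continuous as well.
\end{proof}

For several derivatives we use Nirenberg's method of difference quotients, with
estimates that follow the distance to the endpoints.

\begin{theorem}[The classical equation under the strengthened Legendre condition]
\label{thm:legendre}
Let $(A,B)$ satisfy {\rm(II)}, let $L\in C^2$, and let $y\in C^1([a,b];\R^n)$ be
stationary. Write $v=v_\mu$ and $w=w_\mu$, and suppose that the Hermitian matrix
\[
S(x)=\big(L_{vv}+L_{ww}+e^{-i\pi\mu}L_{vw}+e^{i\pi\mu}L_{wv}\big)(x,z(x))
\]
is positive definite for all $x\in[a,b]$, the terms with $w$ being omitted if
$\mu\notin B$. Then all momenta are absolutely continuous on $[a,b]$. Hence
\eqref{EL} holds almost everywhere, with classical Caputo derivatives.
\end{theorem}

\begin{proof}
Number the arguments as $z_0=y,z_1,\dots,z_k$ and the momenta as $P_0,\dots,P_k$. By
Theorem~\ref{thm:marchaud}, $z_j=M_j\bar y$ on $[a,b]$, where $M_j$ is a Marchaud
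derivative of order $\gamma_j$ for $j\ge1$, and $M_0$ is the identity, of order
$\gamma_0=0$. By Theorem~\ref{thm:main}, \eqref{dual} and mollification,
\begin{equation}
\label{line}
\sum_j\int_\R\bar P_j\cdot M_j\eta\,dx=0\qquad\text{for all }\eta\in C^1_c(\oi{a,b};\R^n).
\end{equation}
Recall that $P_j\in C^{0,\sigma}([a,b])$, with $\sigma=1-\mu$.

Let $0<h<r\le1$ and $[x_0-4r,x_0+4r]\subset[a,b]$. The constants below do not depend
on $x_0$, $r$ or $h$. Choose a smooth $\chi$, equal to $1$ on $[x_0-r,x_0+r]$ and
supported in $[x_0-2r,x_0+2r]$, with $0\le\chi\le1$ and $|\chi'|\le2/r$. With
$\Delta_hf=(f(\cdot+h)-f)/h$, put
\[
Y=\Delta_h\bar y,\qquad U=\chi Y,\qquad X=\|M_+^\mu U\|_2,\qquad E=r^{1/2-\mu},
\]
norms being taken over $\R$. Then $|Y|\le C$ and $\|U\|_2\le CE$. Also $X<\infty$,
because $U\in C^1_c$. We shall prove that $X\le CE$ for small $r$.

For $l=1,2$, let $R_{0,l}=0$ and, for $j\ge1$,
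\[
R_{j,l}(x)=-\frac{\gamma_j}{\Gamma(1-\gamma_j)}\int_0^\infty
\big(\chi(x\mp s)-\chi(x)\big)^l\,Y(x\mp s)\,\frac{ds}{s^{1+\gamma_j}},
\]
with the sign that occurs in $M_j$. Directly from the definition of $M_j$,
\begin{equation}
\label{comm}
M_jU=\chi M_jY+R_{j,1},\qquad
M_j(\chi^2Y)=\chi\,(M_jU+R_{j,1})+R_{j,2}.
\end{equation}
With $d=|x-x_0|$, we have
\begin{equation}
\label{Rbounds}
|R_{j,l}(x)|\le Cr(r+d)^{-1-\gamma_j},\qquad
|R_{j,2}'(x)|\le Cr(r+d)^{-2-\gamma_j}.
\end{equation}
To obtain the second bound, take $x'=x\mp s$ as the variable of integration, so that
only the kernel depends on $x$. For $l=2$ the kernel tends to zero on the diagonal
and is absolutely continuous in $x$, with derivative at most
\[
C|\chi'(x)|\,\frac{|\chi(x')-\chi(x)|}{|x-x'|^{1+\gamma_j}}
+C\,\frac{|\chi(x')-\chi(x)|^2}{|x-x'|^{2+\gamma_j}} .
\]
Both bounds in \eqref{Rbounds} now follow, for $d\le4r$, from
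$|\chi(x')-\chi(x)|\le C\min(|x-x'|/r,1)$. For $d>4r$ they follow because only
$x'\in\operatorname{supp}\chi$ contributes. In particular, $\|R_{j,1}\|_2\le CE$ and
\[
\Big|\int_\R\Delta_h\bar P_j\cdot R_{j,2}\,dx\Big|
=\Big|\int_\R\big(\bar P_j-P_j(x_0)\big)\cdot\Delta_{-h}R_{j,2}\,dx\Big|
\le Cr^{\sigma-\gamma_j}\le CE^2 .
\]
Taking $\eta=\Delta_{-h}(\chi^2Y)$ in \eqref{line} and using \eqref{comm}, we get
\begin{equation}
\label{energy}
\Big|\sum_j\int_\R\chi\,\Delta_h\bar P_j\cdot(M_jU+R_{j,1})\,dx\Big|\le CE^2 .
\end{equation}

Let $0<\varepsilon<1$ and $H_{jl}=L_{z_jz_l}(x_0,z(x_0))$. By Plancherel's theorem,
$\|M_jU\|_2=X$ if $\gamma_j=\mu$, and
$\|M_jU\|_2\le\varepsilon X+C_\varepsilon E$ if $\gamma_j<\mu$. Since $L\in C^2$ and
$z$ is uniformly continuous, there is $r_0>0$, independent of $x_0$, such that for
$r\le r_0$
\[
\Big|\Delta_hP_j-\sum_lH_{jl}\,\Delta_hz_l\Big|\le\varepsilon\sum_l|\Delta_hz_l|+C
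\quad\text{on }\operatorname{supp}\chi .
\]
By \eqref{comm}, $\chi\Delta_hz_l=M_lU-R_{l,1}$. Therefore
\[
\Big\|\chi\,\Delta_h\bar P_j-\sum_lH_{jl}M_lU\Big\|_2
\le C\varepsilon X+C_\varepsilon E .
\]
Finally, since $U$ is real, Theorem~\ref{thm:marchaud} gives
\[
\sum_{\gamma_j=\gamma_l=\mu}\int_\R M_jU\cdot H_{jl}M_lU\,dx
=\frac1\pi\int_0^\infty\xi^{2\mu}\,\hat U(\xi)^*S(x_0)\hat U(\xi)\,d\xi\ge c_0X^2,
\]
where $c_0>0$ is a lower bound for the eigenvalues of $S$ on $[a,b]$. Inserting these
estimates into \eqref{energy}, we find
\[
c_0X^2\le C\varepsilon X^2+C_\varepsilon(XE+E^2),
\]
with $C$ independent of $\varepsilon$. Fixing $\varepsilon$ small, we obtain
$X\le CE$ for $r\le r_0$.

It follows that $\|\chi\Delta_hz\|_2\le CE$, uniformly in $h$. So $z$ is absolutely
continuous on $[x_0-r,x_0+r]$, and the Cauchy--Schwarz inequality gives
\[
\int_{x_0-r}^{x_0+r}|z'|\,dx\le Cr^{1-\mu}.
\]
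The interval $\oi{a,b}$ can be covered by such intervals, with a bounded number of
them for each radius $r=2^{-m}r_0$, $m\ge0$. Since $\mu<1$, summation gives
$z'\in L_1([a,b])$. As $z$ is continuous on $[a,b]$, it is absolutely continuous
there, and so are the momenta by \eqref{lip}.
\end{proof}

\begin{remark}
\label{rem:null}
The hypothesis on $S$ cannot be dropped. Let $n=1$, $A=B=\{1/2\}$ and $L=vw$, so that
$S=0$. By Fubini's theorem,
\[
\mathcal J[y]=-\int_a^b y'\;\Jl{1}y'\,dx=-\tfrac12\big(y(b)-y(a)\big)^2,
\]
and every $y\in C^1$ is an extremizer for its boundary values. The momentum
$q_{1/2}=\Jl{1/2}y'$ is not always absolutely continuous. Otherwise, by the closed
graph theorem, its total variation would be at most $C\|y'\|_\infty$, whereas it
grows like $k^{1/2}$ for $y'=\sin k(x-a)$. This is why Theorem~\ref{thm:main} is
stated with Definition~\ref{def:caputo}.
\end{remark}

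\section{Conclusion}
\label{sec:7}

We proved a DuBois--Reymond lemma for any finite family of left and right fractional
derivatives (Lemma~\ref{lem:DBR}). With it, and with a construction of minimizers
having prescribed momenta (Lemma~\ref{lem:realize}), we found all sets of orders to
which the theorem of Lazo and Torres extends (Theorem~\ref{thm:main}). For the other
sets of orders, replacing Riemann--Liouville derivatives by Caputo ones may discard
the solution of the problem. Within the compatible range, the equation holds with
classical Caputo derivatives for one derivative (Theorem~\ref{thm:one}) and, under
the strengthened Legendre condition, for orders less than one
(Theorem~\ref{thm:legendre}). In the remaining compatible cases we have established
it in the sense of distributions. As in \cite{LT}, these are necessary conditions
for extremizers of class $C^N$. The existence of such extremizers is a separate
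question \cite{Ferreira}.

\end{document}
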